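# The Mixing Rank of Mixing Sets with Several Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

One round of mixing gives the convex hull of the mixing set with a single coefficient, and two rounds give it when there are two divisible coefficients. We ask how many rounds are needed in general, when each round may mix any inequalities obtained so far.

For $m$ divisible coefficients the worst case is exactly $m$ rounds. For two coprime integer coefficients $2\le L<C$, at most $3\lceil\log_2\log_2L\rceil+7$ rounds are needed, whatever the number of rows and the right-hand sides. Fibonacci coefficients show that this is optimal up to a constant factor. For three coefficients there may be no finite bound. More generally, for every $k\ge2$ we construct a mixing set with $k+1$ coefficients whose convex hull is not reached in finitely many rounds, even if each round uses all valid inequalities of all mixing sets with $k$ coefficients.

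## 1 Introduction

Given $C_1,\dots,C_n>0$ and $b\in\mathbb R^n$, the mixing set $P(C,b)$ is defined by

$$
\begin{aligned}
&s+C_iz_i\ge b_i, && 1\le i\le n,\\
&z\in\mathbb Z^n,\ s\ge0 .
\end{aligned}
$$

By its *coefficients* we mean the distinct values among the $C_i$. They are *divisible* if each one divides the next larger one.

For one coefficient, Günlük and Pochet [2001] proved that their mixing inequalities describe the convex hull. For two divisible coefficients, Constantino, Miller and Van Vyve [2010] obtained the convex hull by mixing once and then mixing the results again. They suggested trying more levels, and raised the case of two nondivisible coefficients.

Their construction leads to a question about the procedure itself: *how many times must one mix?* The second round might be avoidable by a better choice of the inequalities mixed in the first. In the other direction, it is not clear that repeated mixing ever finishes without divisibility. We call the number of rounds needed the *mixing rank* of the set, and prove the following. All logarithms are to base 2.

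* With $m$ divisible coefficients the rank is at most $m$. For every choice of such coefficients, some set with $m$ rows has rank exactly $m$ (Theorem 7). In particular, mixing twice is necessary for every pair of divisible coefficients.

* With two coprime integer coefficients $2\le L<C$, the rank is at most $3\lceil\log\log L\rceil+7$ for all $n$ and all real $b$. When $L$ and $C$ are consecutive Fibonacci numbers, a set with two rows has rank at least $(1-o(1))\log\log L$ (Theorem 16).

* With three coefficients the rank can be infinite. The inequality $s+z_1+z_2+2z_3\ge0$ is valid for
$$s+3z_1\ge-1,\quad s+4z_2\ge-1,\quad s+5z_3\ge-1,\quad s\ge0,\quad z\in\mathbb Z^3, \tag{1}$$
but no finite number of rounds produces it.

The last result is the first case of a hierarchy. Mixing sets with $k$ coefficients can themselves be used to generate cuts, which we call $k$-mixing cuts. By the first two results, the cuts that come from two coefficients with a rational ratio can also be obtained by repeating ordinary mixing. No such collapse occurs later. For every $k\ge2$, there is a mixing set with $k+1$ rows whose convex hull is not reached by finitely many rounds of $k$-mixing cuts (Theorem 19).

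Earlier work on several coefficients concerns optimization and formulations. Zhao and de Farias [2008], Conforti, Di Summa and Wolsey [2008], and Conforti and Zambelli [2009] give algorithms or extended formulations for divisible coefficients. Eisenbrand and Rothvoß [2009] show that optimization is NP-hard for general coefficients. For two arbitrary integer coefficients and *free* $s$, the facets are characterized in the *Mathematical Programming* article doi:10.1007/s10107-011-0448-0, and mixed MIR inequalities suffice when the coefficients are coprime. Theorem 16 shows that once $s\ge0$ is imposed, no fixed number of rounds suffices for all pairs.

Dash and Günlük [2009] introduced the elementary mixing closure of a mixed-integer set. They also bounded the split rank of mixing inequalities from above, and Dey [2011] gave a lower bound that is logarithmic in the number of rows. Thus the split rank grows with $n$ even for one coefficient, whereas our upper bounds do not depend on $n$. We know of no earlier study of the mixing rank of these sets beyond the two convex hull theorems recalled above.

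Two of our lower bounds follow a plan that goes back to Cook, Kannan and Schrijver [1990]: one keeps a point of the relaxation just beyond the relative interior of a face. Dey and Louveaux [2011] and Basu, Cornuéjols and Margot [2012] characterized intersection cuts of infinite split rank, and the criterion in the latter paper can be used to confirm that (1) has infinite split rank. Dash, Günlük and Morán [2020] proved a hierarchy theorem for general polyhedra and cuts based on $k$ integral linear forms. A mixing cut may involve any number of such forms, and the tool that lets us handle this is Lemma 4.

Section 2 defines the rank and develops the tools. Sections 3, 4 and 5 treat divisible coefficients, two nondivisible coefficients, and three or more coefficients. Section 6 lists some open questions.

## 2 The Mixing Closure

From now on we write every mixing set in the variables $s$ and $x=-z$. The slacks of $P=P(C,b)$ are

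$$t_0=s,\qquad t_i=s-C_ix_i-b_i\quad(1\le i\le n),$$

and $R=\{(s,x):t\ge0\}$ is its linear relaxation. An affine function is *valid* for a set if it is nonnegative there, and *normalized* if the coefficient of $s$ is 1. An *integral function* is an affine function of $x$ with integer coefficients and integer constant term.

Let $Q$ be a closed convex set. A *base system* for $Q$ is a list $\tau_0,\dots,\tau_h$ of functions valid for $Q$, with $h\ge1$ and repetitions allowed, such that

$$\tau_j=\tau_0-D_j\theta_j-\beta_j,\qquad 1\le j\le h,$$

where $\theta_j$ is integral, $\beta_j\in\mathbb R$, and the *modulus* $D_j$ is positive. At a point of $Q$ with $x$ integer, the vector $(\tau_0,\theta_1,\dots,\theta_h)$ lies in $P(D,\beta)$. Substituting this vector into any function valid for $P(D,\beta)$ therefore gives a cut.

We call it a *$k$-mixing cut* if the moduli take at most $k$ values, and a *mixing cut* if $k=1$. By the theorem of Günlük and Pochet, the mixing cuts of a base system are the consequences of the system and of its mixing inequalities.

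Let $M_k(Q)$ be the set of points satisfying all $k$-mixing cuts for $Q$, and let $M=M_1$. The set $M_k(Q)$ is a closed convex subset of $Q$, and it retains the points with $x$ integer. The *rank* of a function valid for $P$ is the least $r$ for which it is valid for $M^r(R)$, or $\infty$ if there is none. The *mixing rank* $\operatorname{rank}(P)$ is the supremum of these ranks. Thus $\operatorname{rank}(P)\le r$ means that $M^r(R)$ is the closed convex hull of $P$.

**Lemma 1** *A nonconstant function valid for $P$ is a positive multiple of a function*

$$\tau=s-\sum_{i=1}^nw_ix_i+\gamma=\sum_{i=0}^n\lambda_it_i-c,$$

*where $\lambda\ge0$, $\sum_i\lambda_i=1$ and $w_i=\lambda_iC_i$. If $\tau$ is valid for $R$, then $c\le0$.*

Proof: The slacks are affine coordinates, so every affine function has the form $\sum\lambda_it_i-c$. Each slack can be made arbitrarily large on $P$ while the others stay bounded. For $t_0$ this is done by taking $x_i=\lfloor(s-b_i)/C_i\rfloor$. Hence $\lambda\ge0$, and we can scale. For the last claim, evaluate at $t=0$. □

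### 2.1 Deriving Cuts

Our upper bounds use three rules.

**Lemma 2**

1. *Let $\sigma$ be affine, let $\theta_0,\dots,\theta_h$ be integral, and let $D>0$. Suppose that $\sigma\ge D\theta_j+\beta_j$ holds on $Q$ for all $j$. Let $\sum_jw_j=D$. If $\sigma\ge\sum_jw_j\theta_j+c$ follows from these inequalities when $\sigma$ is regarded as a real variable and the $\theta_j$ as integer variables, then it is a mixing cut for $Q$.*
2. *Let $\pi$ be integral and $\alpha,\beta\ge0$. If $\tau+\alpha\pi$ and $\tau+\beta(1-\pi)$ are valid for $Q$, then $\tau$ is a mixing cut for $Q$.*
3. *Let $\varphi(s,x)=(s',x')$ be an affine map in which the components of $x'$ are integral functions. If $\varphi(Q)\subseteq Q'$, then $\varphi(M(Q))\subseteq M(Q')$.*

Proof: For 1, take $\tau_0=\sigma-D\theta_0-\beta_0$ and the integral functions $\theta_j-\theta_0$. The inequality reads $\tau_0+\beta_0\ge\sum w_j(\theta_j-\theta_0)+c$. Its validity for the resulting mixing set is the case $\theta_0=0$ of the hypothesis.

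Rule 2 is trivial if $\alpha+\beta=0$. Otherwise apply 1 with $\sigma=\tau+\alpha\pi$, $\theta_0=0$, $\theta_1=\pi$ and $D=\alpha+\beta$. For integer $\pi$, the inequalities $\sigma\ge0$ and $\sigma\ge D\pi-\beta$ imply $\sigma\ge\alpha\pi$.

For 3, composition with $\varphi$ turns a base system for $Q'$, and each of its cuts, into one for $Q$. □

Rule 3 lets us add ranks. If the constraints of a mixing set $P'$, composed with $\varphi$, have rank at most $r$ for $P$, then every function valid for $P'$ yields one of rank at most $r+\operatorname{rank}(P')$ for $P$.

By Lagrangian duality, every split cut for a convex set $Q\supseteq P$ arises as in rule 2. Hence our lower bounds also hold for the split rank.

### 2.2 Loose Sets

Let $P\subseteq Q\subseteq R$. Apply Lemma 1 to $P$ and to $P(D,\beta)$, and scale. This shows that $M_k(Q)$ is defined by the *normalized cuts*

$$\tau=\sum_{j=0}^h\lambda_j\tau_j-c,\qquad\lambda\ge0,\quad\sum_j\lambda_j=1, \tag{2}$$

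in which every $\tau_j$ is normalized. Call $\xi\in\mathbb R^{h+1}$ *admissible* if $\xi\ge0$ and $\xi_j\equiv\xi_0-\beta_j\pmod{D_j}$ for all $j\ge1$. Validity for $P(D,\beta)$ says that

$$\sum_j\lambda_j\xi_j\ge c\quad\text{for every admissible }\xi. \tag{3}$$

For $p\in P$ the vector $(\tau_j(p))_j$ is admissible.

Let $D_0$ be the common modulus when $k=1$, and let $D_0=\infty$ otherwise. The congruences are preserved if we subtract the same number from all the $\xi_j$. They are also preserved if we change one $\xi_j$ with $D_j<\infty$ by an integer multiple of $D_j$. We write $\lambda(B)=\sum_{j\in B}\lambda_j$.

A finite nonempty set $F\subseteq P$ is *loose in $Q$* if there is an $\varepsilon>0$ such that every normalized function valid for $Q$ is at least $\varepsilon$ at some point of $F$. In that case a normalized function vanishing on $F$ is not valid for $Q$.

**Observation 3**

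1. *If no slack $t_i$ vanishes on all of $F$, then $F$ is loose in $R$.*
2. *If there is an $\varepsilon>0$ such that every normalized $k$-mixing cut for $Q$ is at least $\varepsilon$ somewhere on $F$, then $F$ is loose in $M_k(Q)$.*

Proof: Let $\bar p$ be the barycenter of $F$. In case 1, Lemma 1 gives $\tau(\bar p)\ge\min_it_i(\bar p)>0$ for every normalized $\tau$ valid for $R$. In case 2, all cuts are nonnegative on $F$, so lowering the $s$-coordinate of $\bar p$ by $\varepsilon/|F|$ gives a point of $M_k(Q)$. Every normalized function valid for $M_k(Q)$ is therefore at least $\varepsilon/|F|$ at $\bar p$. □

The next lemma describes the cuts that are nearly tight on $F$. Its constants do not depend on the number of base inequalities or on their moduli.

**Lemma 4** *Let $\tau$ be a cut (2) with $\tau\le\delta$ on $F$. Put $\delta'=2(|F|+1)\delta$ and*

$$J=\{j:\tau_j(p)<D_j\text{ for all }p\in F\}.$$

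*Then at least one of the following holds:*

*(a) some normalized function valid for $Q$ is at most $\delta'$ on all of $F$;*

*(b) for each $p\in F$ there is a $j\in J$ with $\tau_j(p)\le\delta'$.*

*Moreover, if $j,l\in J$ and $D_j=D_l<\infty$, then $\tau_j-\tau_l$ takes on $F$ either one value or two values that differ by $D_j$.*

Proof: Let $B$ be the complement of $J$, so that $D_j<\infty$ for $j\in B$. Fix $p\in F$ and reduce $\tau_j(p)$ modulo $D_j$ for each $j\in B$. The resulting vector is admissible, and (3) gives

$$\sum_{j\in B}\lambda_jD_j\lfloor\tau_j(p)/D_j\rfloor\le\tau(p)\le\delta. \tag{4}$$

Each $j\in B$ has a positive floor at some point of $F$. Summing (4) over $F$ therefore gives $e:=\sum_{j\in B}\lambda_jD_j\le|F|\delta$. Inequality (4) also gives $\sum_{j\in B}\lambda_j\tau_j\le\delta+e$ on $F$. If $\lambda(B)\ge1/2$, dividing by $\lambda(B)$ proves (a).

Otherwise $\lambda(J)>1/2$. Fix $p\in F$ and let $\mu=\min_{j\in J}\tau_j(p)$. Subtract $\mu$ from every $\tau_j(p)$, and replace the entries indexed by $B$ by their least nonnegative residues. This vector is admissible, so

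$$c\le\sum_{j\in J}\lambda_j\tau_j(p)-\lambda(J)\mu+e\le c+\delta-\lambda(J)\mu+e.$$

Hence $\mu\le2(\delta+e)\le\delta'$, which is (b).

Finally, the values of $\tau_j-\tau_l$ on $F$ lie in $(-D_j,D_j)$ and are congruent modulo $D_j$. □

**Example 1**

Consider the set $s\ge0$, $s\ge3x_1-1$, $s\ge5x_2-1$. We will see in Section 4 that $s\ge x_1+3x_2$ is valid. Here we show that two rounds do not produce it.

The points $o=(0,0,0)$ and $p=(5,2,1)$ have slack vectors $(0,1,1)$ and $(5,0,1)$. So $F'=\{o,p\}$ is loose in $R$. Apply Lemma 4 to $F'$ and a mixing cut for $R$. In case (a), looseness bounds $\delta'$ away from zero.

In case (b), there are $j,l\in J$ with $\tau_j(o)\le\delta'$ and $\tau_l(p)\le\delta'$. By Lemma 1, $\tau_j$ has weight at least $1-\delta'$ on $t_0$, and $\tau_l$ has weight at least $1-\delta'$ on $t_1$. So $\tau_j-\tau_l$ increases by at least $6-8\delta'$ from $o$ to $p$. A positive increase equals the modulus $D$. It also forces $D\le5$, because the coefficients of $\tau_j-\tau_l$ are multiples of $D$ and have absolute value at most 5. Thus $\delta'\ge1/8$, and $F'$ is loose in $M(R)$.

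Now let $F$ consist of $F'$ and the points $(4,1,1)$, $(9,3,2)$, $(14,5,3)$. These three lie on a line parallel to $p-o$. Apply Lemma 4 to $F$ and a mixing cut for $M(R)$. For $j,l\in J$, the function $\tau_j-\tau_l$ takes at most two values on three collinear points. It is therefore constant along that line, and hence on $F'$.

In both cases of the lemma, then, a single normalized function valid for $M(R)$ is at most $\delta'$ on $F'$. So $F$ is loose in $M^2(R)$. Since $s-x_1-3x_2$ vanishes on $F$, its rank is at least 3. □

## 3 Divisible Coefficients

The two-level inequalities of Constantino et al. [2010] mix the rows with the larger coefficient first. For counting rounds it is convenient to start with the smallest coefficient.

**Proposition 5** *A mixing set with $m$ divisible coefficients has rank at most $m$.*

Proof: We use induction on $m$, the case $m=0$ being trivial. Let $\tau=s-\sum w_ix_i+\gamma$ be valid. Let $L$ be the smallest coefficient, and put

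$$I=\{i:C_i=L\},\qquad\kappa=1-\sum_{i\in I}w_i/L\ge0,\qquad s'=s-\sum_{i\in I}w_ix_i.$$

For real $v$, define

$$A(v)=\inf\{s':\ s\ge v,\ s\ge b_i+Lx_i\text{ and }x_i\in\mathbb Z\text{ for }i\in I\}.$$

This is finite, since $s'\ge\kappa v+\sum_{i\in I}w_ib_i/L$. It is nondecreasing, and $A(v+L)=A(v)+\kappa L$.

We claim that

$$s'\ge A(0),\qquad s'\ge A(b_j)+\kappa C_jx_j\quad(j\notin I) \tag{5}$$

are mixing cuts for $R$. For $j\notin I$, write row $j$ as $s\ge b_j+L\theta_0$, where $\theta_0=(C_j/L)x_j$ is integral. For integer values of $\theta_0$ and the $x_i$, this row and the rows in $I$ imply

$$s'\ge A(b_j+L\theta_0)=A(b_j)+\kappa L\theta_0.$$

So rule 1 of Lemma 2 applies with $D=L$. The first inequality in (5) is obtained in the same way from $s\ge0$.

Fix integers $x_j$ for $j\notin I$, and let $v=\max\{0,\max_{j\notin I}(b_j+C_jx_j)\}$. Then (5) implies $s'\ge A(v)$, and the validity of $\tau$ implies $A(v)+\gamma\ge\sum_{j\notin I}w_jx_j$. Thus $\tau$ is valid for the mixed-integer set defined by (5) in the variables $s'$ and $x_j$, $j\notin I$.

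If $\kappa>0$, this is a mixing set with continuous variable $s'-A(0)$ and $m-1$ divisible coefficients. Induction and rule 3 finish the proof. If $\kappa=0$, then $w_j=0$ for $j\notin I$. Taking $v=0$ shows that $\tau$ follows from the first cut in (5). □

For the lower bound we place a cube in a face of the convex hull, and show that each round removes at most one of its dimensions.

**Proposition 6** *Let $C_1<\dots<C_m$ be divisible, and put $C_0=C_1/2$. The mixing set with rows $s\ge C_{i-1}+C_ix_i$, $1\le i\le m$, has rank at least $m$.*

Proof: Define integral functions $y_1,\dots,y_m$ by the unimodular triangular system

$$x_i=y_i-1+\sum_{j>i}\frac{C_{j-1}}{C_i}\,y_j .$$

Put $f_i=s-\sum_{j>i}C_{j-1}y_j$ for $0\le i\le m$. Then $f_m=t_0$, and

$$f_i=f_{i-1}+C_{i-1}y_i,\qquad t_i=f_{i-1}+(C_i-C_{i-1})(1-y_i). \tag{6}$$

By rule 2, the functions $f_{m-1},\dots,f_0$ are valid for $P$.

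For $T\subseteq\{1,\dots,m\}$, let $F_T$ be the set of points with $f_0=0$, $y\in\{0,1\}^m$, and $y_i=0$ for $i\notin T$. By (6), $F_T\subseteq P$. We show by induction on $r$ that $F_T$ is loose in $M^r(R)$ whenever $|T|>r$.

For $r=0$, the slacks $t_1,\dots,t_m$ are positive at $y=0$, and $t_0$ is positive at the other points. Observation 3 applies.

Now let $|T|>r+1$ and $Q=M^r(R)$. Choose $\varepsilon$ witnessing the looseness in $Q$ of all the sets $F_{T\setminus\{i\}}$. Apply Lemma 4 to $F_T$ and a mixing cut for $Q$. In case (a), we have $\delta'\ge\varepsilon$.

In case (b), note that an affine function on a cube that depends on two coordinates takes at least three values at the vertices. So on $F_T$ each difference $\tau_j-\tau_l$ with $j,l\in J$ depends on at most one coordinate. For fixed $l$, two such differences cannot depend on different coordinates, since their difference would then depend on two.

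There is therefore an $i\in T$ such that all the differences are constant on $F_{T\setminus\{i\}}$. On this set a single $\tau_j$ attains the minimum over $J$ at every point, so it is at most $\delta'$ throughout. Again $\delta'\ge\varepsilon$, and Observation 3 completes the induction.

Since $f_0$ vanishes on $F_{\{1,\dots,m\}}$, it is not valid for $M^{m-1}(R)$. □

Together the two propositions give the following.

**Theorem 7** *For any $m$ divisible coefficients, the largest rank of a mixing set with these coefficients is exactly $m$. It is attained by a set with $m$ rows.*

## 4 Two Nondivisible Coefficients

Scaling $s$ does not change the rank. Two nondivisible coefficients with a rational ratio may therefore be taken to be coprime integers $2\le L<C$. We first reduce to two rows, then bound the rank for two rows, and finally show that the order of the bound is right.

### 4.1 Reducing the Number of Rows

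The following holds for any mixing set. Its proof mixes with a modulus that is read off from the inequality to be derived.

**Proposition 8** *Let $I$ be the set of rows of $P$ having a given coefficient $L$. For $i\in I$, let $P_i$ be obtained by deleting the other rows of $I$ and their variables. Then*

$$\operatorname{rank}(P)\le1+\max_{i\in I}\operatorname{rank}(P_i).$$

Proof: Write a normalized valid function as $\tau=\sigma-\sum_{l\in I}w_lx_l$, where $\sigma$ does not involve the variables indexed by $I$. Let $W=\sum_{l\in I}w_l$. If $W=0$, then $\tau$ is valid for each $P_i$. So assume $W>0$, and put

$$c_i=\sum_{l\in I}w_l\lfloor(b_i-b_l)/L\rfloor .$$

A point of $P_i$ extends to a point of $P$ on setting $x_l=x_i+\lfloor(b_i-b_l)/L\rfloor$ for $l\in I$. Hence

$$\sigma\ge Wx_i+c_i \tag{7}$$

is valid for $P_i$.

Conversely, given integers $x_l$ for $l\in I$, choose $i\in I$ maximizing $b_i+Lx_i$. Then $x_l\le x_i+\lfloor(b_i-b_l)/L\rfloor$ for all $l\in I$, and so $\sum w_lx_l\le Wx_i+c_i$. By rule 1, $\tau$ is a mixing cut obtained from the inequalities (7) with modulus $W$. □

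For $m$ coefficients, then, having several rows per coefficient costs at most $m$ additional rounds.

### 4.2 Two Rows

We now consider the set

$$s\ge0,\qquad s\ge Lx_1-a_1,\qquad s\ge Cx_2-a_2,\qquad x\in\mathbb Z^2. \tag{8}$$

Let $K$ be the set of $w\in\mathbb R^2$ for which $s\ge w\cdot x$ is valid. Let $K_r\subseteq K$ consist of those $w$ for which this inequality has rank at most $r$. Both sets are convex, contain $0$, and lie in $\mathbb R^2_+$.

**Lemma 9** *If $K=K_r$ whenever $0\le a_1<L$ and $0\le a_2<C$, then (8) has rank at most $r$ for all real $a_1,a_2$.*

Proof: Let $\tau=s-w\cdot x+\gamma$ be valid. It suffices to treat $(\tau+\varepsilon s)/(1+\varepsilon)$ for every $\varepsilon>0$, so we may assume $w_1/L+w_2/C<1$. Put

$$x(v)=\big(\lfloor(v+a_1)/L\rfloor,\lfloor(v+a_2)/C\rfloor\big),\qquad\Phi(v)=\tau(v,x(v)).$$

The function $\Phi$ is right-continuous and jumps only downwards. It is nonnegative for $v\ge0$ and tends to $-\infty$ as $v\to-\infty$.

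Let $v_0=\sup\{v:\Phi(v)<0\}\le0$. Right-continuity gives $\Phi(v_0)\ge0$. So $\Phi$ takes negative values arbitrarily close to $v_0$ on the left, and $\Phi(v_0)\le\Phi(v_0^-)\le0$. Hence $\Phi(v_0)=0$.

The function $\tau$ remains valid when $s\ge0$ is relaxed to $s\ge v_0$. In the variables $s'=s-v_0$ and $x'=x-x(v_0)$, the relaxed set has the form (8) with $0\le a_1<L$ and $0\le a_2<C$, and $\tau=s'-w\cdot x'$. Now apply rule 3. □

Assume from here on that $0\le a_1<L$ and $0\le a_2<C$. For nonzero $d\in\mathbb Z^2_+$, put

$$E(d)=Ld_1-Cd_2,\qquad\bar s(d)=\max\{Ld_1-a_1,\ Cd_2-a_2\}.$$

The point $(\bar s(d),d)$ is feasible, so $w\cdot d\le\bar s(d)$ for all $w\in K$. We call $|E(d)|$ the *size* of $d$.

We generate pairs $(u,v)$ by a variant of the Stern–Brocot process, starting from $u=(1,0)$ and $v=(0,1)$. We call $u$ the *left* vector and $v$ the *right* vector. A pair is *active* if $E(u)>a_1$ and $E(v)<-a_2$; the initial pair is active. Given an active pair, replace $u$ by $u+v$ if $E(u+v)\ge a_1-a_2$, and replace $v$ by $u+v$ otherwise. Stop at the first pair that is not active.

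Every pair, including the last, satisfies

$$\det(u,v)=1,\qquad\bar s(u)=Lu_1-a_1,\qquad\bar s(v)=Cv_2-a_2.$$

In passing from one active pair to another, the larger size is replaced by the difference of the two sizes. These sizes are positive integers, so the process stops.

A vector is *active* if it belongs to an active pair. For active left vectors $u$ and active right vectors $v$, define $g(u),g(v)\in\mathbb R^2$ by

$$g(u)\cdot x=Cx_2-a_2\det(u,x),\qquad g(v)\cdot x=Lx_1-a_1\det(x,v).$$

Let $\rho(d)$ be the least $r$ with $g(d)\in K_r$, or $\infty$ if there is none. Put $a=\max\{a_1,a_2,1\}$ and $\ell=\lceil\log\log L\rceil$.

**Lemma 10** *The two unit vectors have $\rho\le1$. Let $d,d'$ be active vectors, one left and one right. If they form an active pair, or if $|E(d')|\ge a\,|\det(d,d')|$, then $\rho(d')\le\rho(d)+1$.*

Proof: We treat right vectors $d'=v$, the other case being symmetric. We first show that if some $w\in K_r$ satisfies $w\cdot v\ge Lv_1$, then $g(v)\in K_{r+1}$.

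After scaling $w$ down, we may assume $w\cdot v=Lv_1$. Then $Lx_1-w\cdot x=D\pi$ for some real $D$, where $\pi=\det(x,v)$. Evaluating at a left vector $u$ paired with $v$ gives

$$D=Lu_1-w\cdot u\ge Lu_1-\bar s(u)=a_1.$$

For $\tau=s-g(v)\cdot x$ we have

$$\tau+(D-a_1)\pi=s-w\cdot x,\qquad\tau+a_1(1-\pi)=t_1 ,$$

so rule 2 gives $g(v)\in K_{r+1}$.

For $v=(0,1)$ take $w=0$. For the second assertion take $w=g(d)$. Under either hypothesis, $w\cdot v-Lv_1=|E(v)|-a_2\det(d,v)\ge0$. □

The second hypothesis of Lemma 10 allows one round to skip many steps of the process.

**Lemma 11** *Every active vector has $\rho\le3\ell+4$.*

Proof: The *pivot* of an active pair is its member of smaller size, or either member in case of a tie. Pivot sizes do not increase along the process.

Let $d$ be the pivot of an active pair $\Pi$, and let $\mu$ be its size. Let $(u,v)$ be $\Pi$ or a later active pair, with pivot size $\mu'$. Write $d=\alpha u+\beta v$, where $\alpha=\det(d,v)$ and $\beta=\det(u,d)$. The cones spanned by successive pairs are nested in $\mathbb R^2_+$, and $d$ lies on the boundary of the cone of $\Pi$. Hence $\alpha\beta\le0$, and

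$$\mu=|\alpha||E(u)|+|\beta||E(v)|\ge\mu'\max\{|\alpha|,|\beta|\}.$$

If $\mu'^2\ge a\mu$, then Lemma 10 applies to $d$ and the member of $(u,v)$ on the opposite side. Both $u$ and $v$ then have $\rho\le\rho(d)+2$.

Suppose $\mu>2a$. The preceding argument covers all pairs from $\Pi$ up to the last active pair with $\mu'^2\ge a\mu$. If another active pair follows, it shares a vector with that one. Its members therefore have $\rho\le\rho(d)+3$, and its pivot size $\mu''$ satisfies $\mu''/a<\sqrt{\mu/a}$.

The initial pivot has $\rho\le1$ and $\mu/a\le L$. After at most $\ell$ such stages, either all active pairs are covered, or we reach a pivot $d$ with $|E(d)|\le2a$ and $\rho(d)\le3\ell+1$.

From that point there are at most three runs of active pairs. The pairs of the first run contain $d$. Those of the second contain the last partner $d'$ of $d$, and those of the third contain the last partner $d''$ of $d'$.

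To see that no fourth run occurs, suppose the third does. Then $|E(d'')|<|E(d')|$ and $|E(d')|+|E(d'')|\le|E(d)|$, so $|E(d'')|<a$. A subsequent active pair would have both sizes below $a$. This is impossible, because every active pair has a member of size at least $a$. By Lemma 10, each run adds at most 1 to the bound on $\rho$. □

One further inequality comes from the last pair.

**Proposition 12** *For all real $a_1,a_2$, the set (8) has rank at most $3\ell+5$.*

Proof: By Lemma 9 we may keep the assumptions above and prove $K=K_{3\ell+5}$. Let $(u,v)$ be the last pair. Define $w^*$ by $w^*\cdot u=\bar s(u)$ and $w^*\cdot v=\bar s(v)$, and let $\tau=s-w^*\cdot x$.

Suppose that the last step replaced the left vector, the other case being symmetric. Then $u=u'+v$ with $(u',v)$ active, and $e=a_1-E(u)$ satisfies $0\le e\le a_2$. Define integral functions $\pi_1,\pi_2$ by $x=\pi_1u+\pi_2v$. Comparing values at $x=0$, $u$ and $v$ gives

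$$
\begin{aligned}
s-g(v)\cdot x&=\tau+(|E(v)|-a_2)\pi_2,\\
s-g(u')\cdot x&=\tau+(a_2-e)\pi_1,\\
t_2&=\tau+a_2(1-\pi_2)-e\pi_1 .
\end{aligned}
$$

If $a_2=0$, then $\tau=t_2$. Otherwise combine the last two lines with weights $e/a_2$ and $1-e/a_2$, which gives $\tau+(a_2-e)(1-\pi_2)$. Apply rule 2 to this function and the first line. With Lemma 11, we obtain $w^*\in K_{3\ell+5}$.

It remains to show that $K$ lies in the convex hull of $0$, $w^*$ and the points $g(d)$. We check that every linear objective is maximized over $K$ at one of these points.

Sort all the generated vectors by slope. For any two consecutive vectors, one of the listed points satisfies $w\cdot d=\bar s(d)$ for both. It is $g(v)$ for consecutive left vectors $u,u+v$. It is $g(u)$ for consecutive right vectors $u+v,v$. It is $w^*$ for the last pair. This point maximizes every objective in the cone of the two vectors, and these cones cover $\mathbb R^2_+$.

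Finally, $K\subseteq[0,L-a_1]\times[0,C-a_2]$. An objective outside $\mathbb R^2_+$ is therefore maximized at $0$, at $g(0,1)=(L-a_1,0)$, or at $g(1,0)=(0,C-a_2)$. □

**Example 1 (continued)**

The active vectors are $(0,1)$, $(1,0)$ and $(1,1)$, and the last pair is $((2,1),(1,1))$. The first round gives $s\ge2x_1$ and $s\ge4x_2$. The second gives $s\ge2x_1+x_2$. The third gives $s\ge x_1+3x_2$, which therefore has rank exactly 3. □

### 4.3 A Lower Bound

The following inequalities will be used here and in Section 5.

**Lemma 13** *Let $C_1,\dots,C_m$ be positive integers with product $N$, and let $w_1,\dots,w_m$ be nonnegative integers with*

$$\sum_{i=1}^m\frac{w_i}{C_i}=1-\frac1N. \tag{9}$$

*Then $s\ge\sum w_ix_i$ is valid for the mixing set with rows $s\ge C_ix_i-1$.*

Proof: Integrality gives $C_ix_i\le\lfloor s\rfloor+1$. So the integer $\sum w_ix_i$ is less than $\lfloor s\rfloor+1$. □

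For the rest of this subsection, $2\le L<C$ are consecutive Fibonacci numbers, and $P$ is the set (8) with $a_1=a_2=1$. For a normalized valid function $\tau=s-w\cdot x+\gamma$, put

$$\Delta(\tau)=LC-Cw_1-Lw_2 .$$

We have $\Delta(\tau)\ge0$ by Lemma 1, and $\gamma\ge0$ because the origin is feasible.

**Lemma 14** *Let $\tau,\tau'$ be normalized valid functions with $w'-w=D\theta$, where $D\ge2$ and $\theta\in\mathbb Z^2\setminus\{0\}$. Then $|\Delta(\tau')-\Delta(\tau)|\ge D^2/6$.*

Proof: We must show that $e=C\theta_1+L\theta_2$ satisfies $|e|\ge D/6$. Lemma 1 gives $|\theta_1|\le L/D$ and $D\le C\le2L$. Consider the identity

$$L^2(\theta_2^2+\theta_1\theta_2-\theta_1^2)=e^2-(2C-L)\theta_1e+(C^2-LC-L^2)\theta_1^2 .$$

The left side has absolute value at least $L^2$, since $\sqrt5$ is irrational. Cassini's identity gives $|C^2-LC-L^2|=1$. If $|e|<D/6$, the right side has absolute value at most $L^2(\frac19+\frac12+\frac14)<L^2$, a contradiction. □

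For $\kappa,G>0$, let $q(\kappa,G)$ be the point $(s,x_1,x_2)=(LC/G-\kappa,\ C/G,\ L/G)$. Then

$$\tau(q(\kappa,G))=\gamma+\Delta(\tau)/G-\kappa. \tag{10}$$

**Lemma 15** *Let $P\subseteq Q\subseteq R$, $0<\kappa\le1$ and $H=\kappa G\ge1$. If $q(\kappa,G)\in Q$, then $q(\kappa/2,\sqrt H/5)\in M(Q)$.*

Proof: Let $\tau$ be a mixing cut (2) with modulus $D$. Write $\gamma,\Delta$ for the quantities attached to $\tau$, and $\gamma_j,\Delta_j$ for those attached to $\tau_j$. Then $\Delta=\sum\lambda_j\Delta_j$. With $G'=\sqrt H/5$, we must prove

$$\gamma+\Delta/G'\ge\kappa/2 .$$

This is immediate if $\Delta\ge H/2$. So assume that $\Delta_l<H/2$ for some $l$.

Let $B=\{j:\gamma_j<\kappa/2\}$. By (10), $\Delta_j>H/2$ for $j\in B$. The vector $(\gamma_j)$ is admissible. Subtract $\kappa/2$ from every entry, and replace the entries indexed by $B$ by their least nonnegative residues modulo $D$. Then (3) gives

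$$\gamma\ge\kappa/2-\lambda(B)(D+\tfrac12).$$

It therefore suffices to show that $\Delta_j\ge G'(D+\frac12)$ for each $j\in B$.

If $D<2$, then $G'(D+\frac12)\le\sqrt H/2\le H/2<\Delta_j$. If $D\ge2$, then $\Delta_j>\Delta_l\ge0$, and Lemma 14 gives $\Delta_j\ge D^2/6$. Taking the geometric mean of this bound and $H/2$, we obtain

$$\Delta_j\ge D\sqrt{H/12}\ge D\sqrt H/4\ge G'(D+\tfrac12).\qquad\square$$

**Theorem 16** *Every mixing set with two coprime integer coefficients $2\le L<C$ has rank at most $3\lceil\log\log L\rceil+7$.*

*If $L$ and $C$ are consecutive Fibonacci numbers, the set (8) with $a_1=a_2=1$ has rank greater than $r$ whenever $\log(LC)>2^r(2r+4)$. Its rank is thus at least $(1-o(1))\log\log L$.*

Proof: The upper bound follows from Proposition 12 and two applications of Proposition 8.

For the lower bound, choose $w_1\in\{0,\dots,L-1\}$ with $Cw_1\equiv-1\pmod L$, and let $w_2=(LC-1-Cw_1)/L$. These are nonnegative integers satisfying (9). By Lemma 13, $s-w\cdot x$ is valid. It has $\gamma=0$ and $\Delta=1$, so by (10) it cuts off $q(\kappa,G)$ whenever $\kappa G>1$.

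The point $q(1,LC)$ is the apex of $R$. Put $\kappa_i=2^{-i}$, $H_0=LC$ and $H_{i+1}=2^{-i}\sqrt{H_i}/10$. By induction,

$$\log H_i\ge2^{-i}\log(LC)-2i-4 .$$

The hypothesis therefore gives $H_0,\dots,H_r>1$. By Lemma 15, the point $q(\kappa_r,H_r/\kappa_r)$ lies in $M^r(R)$, and it violates $s\ge w\cdot x$. □

## 5 Three or More Coefficients

Fix $k\ge2$ and let $m=k+1$. We show that the inequality of Lemma 13 cannot be derived by $k$-mixing cuts when the fractions in (9) are nearly equal. Such data exist for every $k$.

**Lemma 17** *There are positive integers $C_i,w_i$, $1\le i\le m$, that satisfy (9) and $w_i/C_i<1/k$ for all $i$.*

Proof: Take distinct primes $C_1,\dots,C_k>k(k+1)$, and let $w_i=\lceil C_i/(k+1)\rceil$. Then $1/(k+1)<w_i/C_i<1/k$. Write

$$1-\sum_{i=1}^k\frac{w_i}{C_i}=\frac A{N'},\qquad N'=C_1\cdots C_k .$$

We have $0<A/N'<1/(k+1)$ and $\gcd(A,N')=1$. Choose positive integers $C_m,w_m$ with $AC_m-N'w_m=1$. Then $w_m/C_m=A/N'-1/(N'C_m)$, which gives both requirements. □

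Fix such data, and let $P$ be the mixing set of Lemma 13. Put $N_i=w_iN/C_i$. Then $N_i<N/k$ and $\sum N_i=N-1$. Since $C_i$ divides $N_j$ for $j\ne i$, we have $N_i\equiv-1\pmod{C_i}$.

For $y\in\mathbb Z^m_+$ with $\sum y_i\le k$, let $U=N-\sum N_iy_i$. Then $U\ge1$ and $U\equiv y_i\pmod{C_i}$. Define the point $p(y)$ by

$$s=U-1,\qquad x_i=(U-y_i)/C_i .$$

It belongs to $P$, its slacks are $t_i=y_i$ for $i\ge1$, and

$$\sum_iw_ix_i=\Big(1-\frac1N\Big)U-\frac{N-U}{N}=U-1=s. \tag{11}$$

Let $F$ be the set of these points. The map $y\mapsto p(y)$ is affine and injective. So $\operatorname{conv}(F)$ is a simplex, and $F$ consists of all averages of $k$ of its vertices, with repetitions allowed. Every edge of the simplex contains $k+1\ge3$ points of $F$, which gives the following property.

> $(*)$ An affine function that takes at most two values on the points of $F$ in a face of the simplex is constant on that face.

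**Proposition 18** *Let $P\subseteq Q\subseteq R$. If $F$ is loose in $Q$, then $F$ is loose in $M_k(Q)$.*

Proof: Let $\varepsilon$ witness looseness in $Q$. Apply Lemma 4 to a normalized $k$-mixing cut $\tau$, with $\delta=\max_F\tau$. By Observation 3, it suffices to derive a contradiction from $2k\delta'<\varepsilon$. This inequality excludes case (a), so (b) holds.

By Lemma 4 and $(*)$, any two functions $\tau_j$ with $j\in J\setminus\{0\}$ and the same modulus differ by a constant on $F$. For each modulus, keep only the smallest of them. At least one function is kept, since otherwise $\tau_0\le\delta'$ on $F$. After renumbering, and repeating functions if necessary, we have on $F$

$$\min\{\tau_0,\tau_1,\dots,\tau_k\}\le\delta',\qquad0\le\tau_j<D_j\quad(1\le j\le k). \tag{12}$$

For each $j=0,\dots,k$, looseness provides a vertex $v_j$ of the simplex with $\tau_j(v_j)>2k\delta'$. These vertices need not be distinct.

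At the average of $v_1,\dots,v_k$, all of $\tau_1,\dots,\tau_k$ exceed $\delta'$. By (12), $\tau_0$ is at most $\delta'$ there. Hence $0\le\tau_0\le k\delta'$ on the face $S$ spanned by $v_1,\dots,v_k$.

Let $1\le j\le k$. Since $D_j>\tau_j(v_j)>k\delta'$, the values of $\tau_j-\tau_0$ on $F\cap S$ lie in $(-D_j,D_j)$. They are congruent modulo $D_j$, so there are at most two of them. By $(*)$, $\tau_j-\tau_0$ is constant on $S$. Consequently

$$\tau_j(v_1)\ge\tau_j(v_1)-\tau_0(v_1)=\tau_j(v_j)-\tau_0(v_j)>k\delta' .$$

Now consider the point $p=(v_0+(k-1)v_1)/k$ of $F$. We have $\tau_0(p)>2\delta'$, and $\tau_j(p)>(k-1)\delta'\ge\delta'$ for $1\le j\le k$. This contradicts (12). □

No slack vanishes on all of $F$, so $F$ is loose in $R$. By Proposition 18 it is loose in $M_k^r(R)$ for every $r$. In view of (11), we have proved the following.

**Theorem 19** *For every $k\ge2$ there is a mixing set with $k+1$ rows and integer data, and an inequality valid for it, that is not valid for $M_k^r(R)$ for any finite $r$. The set and inequality of Lemma 13 have this property whenever $m=k+1$ and $0<w_i/C_i<1/k$ for all $i$.*

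**Example 2**

We have $\frac13+\frac14+\frac25=1-\frac1{60}$, and each fraction is less than $\frac12$. So the inequality $s+z_1+z_2+2z_3\ge0$ for the set (1) cannot be derived in finitely many rounds of 2-mixing cuts. In particular, it cannot be derived by repeated use of MIR inequalities, mixing inequalities, or two-level mixing inequalities. □

The situation is different for $k=1$. By Theorems 7 and 16 and rule 3, every 2-mixing cut for $Q$ whose moduli have a rational ratio is valid for $M^r(Q)$ for some finite $r$.

## 6 Conclusions and Future Directions

Divisibility plays two roles in repeated mixing. For two integer coefficients it affects only the speed, and the worst case rises from two rounds to $\Theta(\log\log L)$ when it is dropped. From three coefficients on, dropping it can prevent termination. In all cases, having several rows per coefficient costs at most one round per coefficient.

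Several questions remain. The bounds of Theorem 16 differ asymptotically by a factor of 3, and we do not know the right constant. We also do not know whether some nondivisible pair, such as $(2,3)$, always has rank at most 2.

Theorem 19 gives particular coefficients with infinite rank, but it does not characterize them. By Proposition 8, a characterization need only consider sets with one row per coefficient.

Finally, our upper bounds concern integer variables with no further constraints. It would be useful to know how the rank changes under the bounds and monotonicity constraints that occur in lot-sizing.

## References

A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Mathematics of Operations Research*, 37:21–40, 2012.

M. Conforti, M. Di Summa, and L.A. Wolsey. The mixing set with divisible capacities. In *IPCO*, volume 5035 of *Lecture Notes in Computer Science*, pages 435–449. Springer, 2008.

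M. Conforti and G. Zambelli. The mixing set with divisible capacities: a simple approach. *Operations Research Letters*, 37:379–383, 2009.

M. Constantino, A.J. Miller, and M. Van Vyve. Mixing MIR inequalities with two divisible coefficients. *Mathematical Programming*, 123:451–483, 2010.

W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

S. Dash and O. Günlük. On mixing inequalities: rank, closure, and cutting-plane proofs. *SIAM Journal on Optimization*, 20:1090–1109, 2009.

S. Dash, O. Günlük, and D.A. Morán R. Lattice closures of polyhedra. *Mathematical Programming*, 181:119–147, 2020.

S.S. Dey. A note on the split rank of intersection cuts. *Mathematical Programming*, 130:107–124, 2011.

S.S. Dey and Q. Louveaux. Split rank of triangle and quadrilateral inequalities. *Mathematics of Operations Research*, 36:432–461, 2011.

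F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. In *APPROX-RANDOM*, volume 5687 of *Lecture Notes in Computer Science*, pages 98–110. Springer, 2009.

O. Günlük and Y. Pochet. Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457, 2001.

M. Zhao and I.R. de Farias. The mixing-MIR set with divisible capacities. *Mathematical Programming*, 115:73–103, 2008.
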